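# The stochastic capacity problem in service provision: a cube-root approximation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider installs services on a network of resources before demand is known. Installing a service and serving its demand consume the same capacity. We ask for the least factor by which all capacities must be multiplied so that the blocking probability, the probability that some demand is rejected, is at most $\varepsilon$. Demand is described by $K$ scenarios. Capacities are arbitrary, and the requirements of a service are the same on every resource.

For $\varepsilon>0$ we give a randomized algorithm with blocking probability at most $2\varepsilon$ and worst-case ratio $O\big((\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon)^{1/3}\big)$. For every sufficiently small fixed $\varepsilon$ it is NP-hard to improve this ratio by more than an absolute constant factor, even with the same slack and identical resources. For $\varepsilon=0$ the algorithm meets every scenario and has ratio $O((\ln K/\ln\ln K)^{1/3})$. The exponent $1/3$ cannot be lowered unless NP has quasi-polynomial time algorithms. Under the same assumption, the best exponent is $1/2$ if one minimizes instead the number of identical resources that meet every scenario.

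**Keywords:** service-provision; capacity planning; stochastic (integer) programming; chance constraints; hardness of approximation; worst-case analysis

## 1 Introduction

We consider a provider who runs services on several resources and wants to turn customers away only rarely. A resource can serve requests for a service only if that service was installed on it in advance, and every installed copy occupies capacity. Once demand is known it may be divided freely over the copies. Extra copies therefore protect against uncertainty, but they take up the capacity that is needed to serve the demand. The problem is to find the least capacity that suffices, together with an installation.

For known demand, deciding whether given resources suffice is strongly NP-complete, as shown by Dye, Tomasgard and Wallace [6]. Minimizing the capacity is then makespan scheduling of splittable jobs with setup times. That problem has an approximation scheme on identical machines [11] and a constant ratio on unrelated machines [4]. Dye, Stougie and Tomasgard [5] began the worst-case analysis of the stochastic model. They maximize expected profit on one resource, and obtain a constant ratio when all services fit on it together. They justify this restriction by arguing that a provider who often rejects demand would buy more capacity.

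We study that purchase, for any number of resources. For the profit problem, [5] shows that uncertainty turns weak into strong NP-hardness. For the capacity problem it rules out every constant ratio, and we determine the rate at which the ratio grows. Suppose that an algorithm may use $\nu$ copies of each resource, each $\rho$ times as large as in the optimal solution, and may block with probability $2\varepsilon$. For fixed $\nu$ and $\varepsilon$, and up to constant factors in $\rho\ge1$, the boundary between randomized polynomial time and NP-hardness is

$$\nu^2\rho^3\ln(2\nu\rho)=\ln(1/\varepsilon).\tag{1}$$

Thus enlarging the resources follows a cube-root law, and adding resources follows a square-root law. If all $K$ scenarios must be met, the algorithmic side of (1) holds with $K$ in place of $1/\varepsilon$. The exponents $2$ and $3$ are then optimal unless NP has quasi-polynomial time algorithms. We know of no earlier approximation threshold for this problem.

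The closest earlier results are of two kinds. If resources are identical, $\varepsilon=0$, and each service may be installed only once, the problem is $K$-dimensional vector scheduling [3]. There the ratio $O(\ln K/\ln\ln K)$ is attainable [8, 9], and Sandeep [16] showed that no smaller power of $\ln K$ is, under a similar complexity assumption. Allowing copies and second-stage routing thus lowers the exponent from $1$ to $1/3$. A related model, in which jobs reserve machines before their sizes are revealed, is studied in [1].

The second kind concerns cuckoo hashing. Yeo [18] showed that with $d$ hash functions into disjoint tables, the exponent of the failure probability grows like $d^2$. His lower bound for entries of size $L$ contains the product $d^2L$. With $d=\nu\rho$ and $L=\rho$ this is the polynomial in (1), and our placement step is a weighted and balanced version of his construction. A limit on random hashing, however, does not constrain an algorithm that sees the scenarios and optimizes. Our hardness results show that in the worst case such an algorithm does essentially no better, even on instances that can be served with very little capacity.

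Section 2 formulates the problem, and Section 3 proves the two hardness results. Section 4 presents the algorithm and determines the worst-case gap of the LP relaxation. Section 5 treats the purchase of additional resources.

## 2 A mathematical formulation

There are $m$ resources with capacities $s_i>0$ and $n$ services with installation requirements $r_j\ge0$. Scenario $k\in\{1,\dots,K\}$ has probability $p_k>0$ and demand $\delta_{jk}\ge0$ for service $j$. All data are rational.

A *$(\nu,\lambda)$-design* consists of $\nu$ copies of every resource, with capacities multiplied by $\lambda$, and an installation $z$. Here $z_{ij}\in\{0,1\}$ indicates whether service $j$ is installed on resource $i$, and $i$ ranges over all $\nu m$ copies. The design *meets* scenario $k$ if the following system has a solution:

$$
\begin{aligned}
\sum_j(r_jz_{ij}+x_{ijk})&\le\lambda s_i&&\text{for all }i,\\
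\sum_i x_{ijk}&=\delta_{jk}&&\text{for all }j,\\
0\le x_{ijk}&\le\delta_{jk}z_{ij}&&\text{for all }i,j.
\end{aligned}\tag{2}
$$

Otherwise it *blocks* the scenario. Its *blocking probability* is the total probability of the blocked scenarios.

For $0\le\varepsilon<\frac12$, the stochastic capacity problem (SCP) asks for $\lambda^{\rm OPT}(\varepsilon)$, the least $\lambda$ for which some $(1,\lambda)$-design has blocking probability at most $\varepsilon$. We exclude the trivial case in which the empty installation with $\lambda=0$ is optimal.

**Assumption 1** *The scenarios with nonzero demand have total probability greater than $\varepsilon$.*

An algorithm is a *$(\nu,\rho)$-approximation* if it returns a $(\nu,\lambda)$-design with $\lambda\le\rho\lambda^{\rm OPT}(\varepsilon)$ and blocking probability at most $2\varepsilon$. For $\nu=1$ and $\varepsilon=0$ this is an ordinary $\rho$-approximation. Define

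$$\Phi(\nu,\Lambda)=\min\{a\in\{1,2,\dots\}\mid \nu^2a^3\ln(2\nu a)\ge\ln\Lambda\}.$$

In particular, $\Phi(1,\Lambda)=\Theta((\ln\Lambda/\ln\ln\Lambda)^{1/3})$ as $\Lambda\to\infty$.

## 3 Computational complexity

The reductions below are deterministic. They therefore also exclude randomized algorithms, under the randomized versions of the stated assumptions.

### 3.1 Installations and colourings

A *tuple system* is a finite set $V$ with weights $w$ summing to $1$, together with a probability distribution on a list of $B$-tuples of elements of $V$. Entries of a tuple may repeat. A set $U\subseteq V$ *contains* a tuple if it contains all its entries.

For $m\ge B$, a tuple system defines an instance of SCP with $m$ resources of capacity $1$. Each $v\in V$ is a service with $r_v=m\,w(v)$. Each tuple is a scenario, in which the demand for $v$ is the number of entries equal to $v$. This adapts the reduction from colouring to vector scheduling in [3].

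A partial colouring of $V$ with $m$ colours is *$h$-good* if

- each colour class, and also the uncoloured set, has weight at most $1/m$, and
- no tuple has more than $h$ entries of one colour.

**Lemma 1**

(a) *If there is an $h$-good colouring, then $\lambda^{\rm OPT}(0)\le h+3$.*

(b) *Let $D\ge2\nu\lambda$ be a positive integer with $D\lambda<B$. For every $(\nu,\lambda)$-design there is a set $U$ with $w(U)\ge(4\nu m)^{-D}$ such that all tuples contained in $U$ are blocked.*

**Proof** (a) Install colour class $i$ on resource $i$, and install the uncoloured services everywhere. This takes capacity at most $2$ on each resource. In any scenario the coloured services add at most $h$. The uncoloured demand, spread evenly, adds at most $B/m\le1$.

(b) If the installation alone exceeds some capacity, take $U=V$. Otherwise let $N(v)$ be the set of resources holding $v$. Summing the capacity constraints gives $\sum_v w(v)|N(v)|\le\nu\lambda$, so the services with $|N(v)|\le D$ have weight at least $\frac12$. There are at most $(\nu m+1)^D\le(2\nu m)^D$ sets of at most $D$ resources. Hence one such set equals $N(v)$ for all $v$ in a set $U$ of weight at least $(4\nu m)^{-D}$. A tuple contained in $U$ has total demand $B$ and can use capacity at most $D\lambda<B$. $\square$

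### 3.2 A fixed blocking probability

We use a theorem of Chan [2]. Let $t\ge3$, let $G$ be a finite abelian group, and let $H$ be a proper subgroup of $G^t$ in which every two coordinates of a uniform element are uniform on $G^2$. A $t$-partite instance has disjoint variable sets $\mathcal Y_1,\dots,\mathcal Y_t$ and a distribution on constraints $e=(y_1,\dots,y_t;b)$, with $y_i\in\mathcal Y_i$ and $b\in G^t$. An assignment $\chi$ satisfies $e$ if $(\chi(y_i)-b_i)_i\in H$. The theorem states that for every fixed $\eta>0$ it is NP-hard to distinguish the following cases.

- *Yes:* some assignment satisfies constraints of total probability at least $1-\eta$.
- *No:* every assignment satisfies constraints of total probability at most $|H|/|G|^t+\eta$.

Our services will be the vertices of the consistency graph [7] of such an instance, which Chan also uses for colouring. Here we must show that every set of non-negligible weight contains many large cliques, with the right exponent.

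**Theorem 1** *There is a constant $C$ such that for all fixed integers $\nu\ge1$ and $\lambda\ge4$ it is NP-hard to distinguish, for SCP with identical resources, between*

- *$\lambda^{\rm OPT}(0)\le4$, and*
- *every $(\nu,\lambda)$-design has blocking probability at least $\exp(-C\nu^2\lambda^3\ln(\nu\lambda))$.*

**Proof** Put $D=2\nu\lambda$, $B=D\lambda+1$ and $t=8D$. Choose a prime $q\in[B^2,2B^2]$ and put $m=q^2$. Note that $2t\le q$ and $4\nu\le q$. Apply Chan's theorem with

$$G=\mathbb Z_q,\qquad H=\{(c_0+c_1i)_{i=1}^t\mid c_0,c_1\in\mathbb Z_q\},\qquad\eta=q^{2-t}.$$

Let $V$ consist of the pairs $(e,c)$, with $e$ a constraint and $c\in H$. The weight of $(e,c)$ is the probability of $e$ divided by $q^2$. We say that $(e,c)$ *proposes* the value $b_i+c_i$ for $y_i$, where $c_i$ now denotes the $i$th coordinate of $c$. A tuple is drawn as follows.

1. Choose $i\in\{1,\dots,t\}$ uniformly, and let $y$ be the $i$th variable of a random constraint.
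2. Choose a uniformly random set of $B$ values in $\mathbb Z_q$.
3. For each of these values, independently draw an element from $w$, conditioned on proposing that value for $y$.

As $B$ and $q$ are constants, the resulting instance has polynomial size.

In the yes case, let $\chi$ be the promised assignment. If $\chi$ satisfies $e$, give $(e,c)$ the colour $(b_i+c_i-\chi(y_i))_i\in H$. Each satisfied constraint contributes one element to each colour, so colour classes have weight at most $1/m$. The uncoloured weight is at most $\eta\le1/m$. The coloured entries of a tuple differ in the $i$th coordinate of their colours. The colouring is thus $1$-good, and Lemma 1(a) gives $\lambda^{\rm OPT}(0)\le4$.

In the no case, take a $(\nu,\lambda)$-design and the set $U$ of Lemma 1(b). Its weight is at least $\mu=q^{-3D}$. Call a value *popular* for $y$ if, conditioned on proposing it for $y$, an element lies in $U$ with probability at least $\mu/(2t)$. Call $y$ *rich* if it has at least $B$ popular values. We claim that for some $i$, the $i$th variable of a random constraint is rich with probability more than $\mu/(4t)$.

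Suppose not. Remove from $U$ the elements that propose an unpopular value, of weight at most $\mu/2$. Remove also those whose constraint has a rich variable, of weight at most $\mu/4$. Weight at least $\mu/4$ remains. Give each variable, independently, a uniformly random popular value, or any value if it has none. This assignment follows all $t$ proposals of a remaining element with probability at least $B^{-t}$. For fixed $e$, these events are disjoint over $c$, and each implies that $e$ is satisfied. The expected probability of the satisfied constraints is therefore at least

$$q^2\cdot\frac\mu4\cdot B^{-t}\ \ge\ \tfrac14\,q^{2-7D}\ >\ 2q^{2-t}.$$

This contradicts the no case and proves the claim.

For a rich variable, step 2 selects only popular values with probability at least $q^{-B}$. So $U$ contains a random tuple with probability at least

$$\frac1t\cdot\frac{\mu}{4t}\cdot q^{-B}\Big(\frac{\mu}{2t}\Big)^B\ \ge\ q^{-(3D+2)(B+1)}.$$

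All these tuples are blocked, and $(3D+2)(B+1)\ln q=O(\nu^2\lambda^3\ln(\nu\lambda))$. $\square$

**Corollary 1** *There is an absolute constant $c>0$ with the following property. Fix $\nu$ and $\varepsilon>0$ with $c\,\Phi(\nu,1/\varepsilon)\ge1$. Unless P = NP, SCP with identical resources has no polynomial time $(\nu,c\,\Phi(\nu,1/\varepsilon))$-approximation.*

**Proof** Write $\Phi=\Phi(\nu,1/\varepsilon)$ and take $\lambda=4\lceil c\Phi\rceil\le8c\Phi$. For $c\le\frac12$ we have $\Phi-1\ge\Phi/2\ge\lambda/(16c)$. By the minimality of $\Phi$, if $c$ is small enough then

$$\ln(1/\varepsilon)>\nu^2(\Phi-1)^3\ln(2\nu(\Phi-1))\ge\ln2+C\nu^2\lambda^3\ln(\nu\lambda).$$

In the second case of Theorem 1, every $(\nu,\lambda)$-design then blocks with probability more than $2\varepsilon$. The algorithm therefore returns a multiplier of at most $\lambda$ exactly in the first case. $\square$

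### 3.3 Meeting every scenario

A bound in terms of $K$ needs a reduction with very few scenarios. Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$ on inputs of size $N$.

**Theorem 2** *Let $\alpha,\beta\ge0$ be constants with $2\alpha+3\beta<1$. Unless NP has quasi-polynomial time algorithms, SCP with $\varepsilon=0$ and identical resources has no polynomial time $(\lfloor(\ln K)^\alpha\rfloor,(\ln K)^\beta)$-approximation.*

We start from a system of linear equations over $\mathbb F_2$ in $N$ variables, with three variables in each equation and each variable in seven equations. In the associated $R$-fold game, a list $Y$ of $R$ equations is drawn uniformly and independently. A list $X$ is formed by drawing one variable uniformly from each. One player sees $Y$ and gives a satisfying triple of values for each equation. The other sees $X$ and gives a value for each entry. They win if they agree in all $R$ positions.

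By the reduction of Khot and Ponnuswami [12] and parallel repetition [15], as stated in [13, Theorems 2.1 and 3.1], there is a constant $\kappa$ for which it is NP-hard, under quasi-polynomial time reductions, to distinguish the following cases.

- *Yes:* some assignment violates at most a fraction $2^{-\Omega(\sqrt{\log N})}$ of the equations.
- *No:* for every $R$, the players win with probability at most $\eta_R=\exp(-R/(\log N)^\kappa)$.

The next lemma is essentially the construction of Khot and Saket [13]. We include a proof because we need it in counting form.

**Lemma 2** *In time $N^{O(R)}$ one can construct a system of quadruples on a uniformly weighted set $V$ with these properties.*

(a) *In the yes case, $V$ has a partial 2-colouring in which both classes have weight at most $\frac12$, the uncoloured weight is at most $R\,2^{-\Omega(\sqrt{\log N})}$, and no quadruple has four entries of one colour.*

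(b) *In the no case, every $U\subseteq V$ contains a random quadruple with probability at least $w(U)^4-\eta_R$.*

**Proof** The allowed answers to $Y$ form an affine space over $\mathbb F_2$ of dimension $2R$. Let $\mathcal F_Y$ be the vector space of affine functions from this space to $\mathbb F_2$, and let $V=\{(Y,\varphi)\mid\varphi\in\mathcal F_Y\}$.

Draw $X$, and then $Y$ and $Y'$ independently given $X$. Let $\pi$ and $\pi'$ map answers to $Y$ and $Y'$ to the values they give to $X$. Draw $\varphi\in\mathcal F_Y$, $\varphi'\in\mathcal F_{Y'}$ and an affine function $\psi:\mathbb F_2^R\to\mathbb F_2$, uniformly and independently. The quadruple is

$$(Y,\varphi),\quad(Y,\varphi+\psi\circ\pi),\quad(Y',\varphi'),\quad(Y',\varphi'+\psi\circ\pi'+1).$$

(a) If the promised assignment satisfies all of $Y$, colour $(Y,\varphi)$ by the value of $\varphi$ at that assignment. The bounds on the weights are immediate. If all four entries of a quadruple are coloured, their colours sum to $1$, so they are not all equal.

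(b) Let $u_Y(\varphi)$ indicate whether $(Y,\varphi)\in U$. Write $u_Y(\varphi)=\sum_\xi\hat u_Y(\xi)(-1)^{\xi(\varphi)}$, where $\xi$ runs over the linear functionals on $\mathcal F_Y$. Call a functional *odd* if it maps the constant function $1$ to $1$. The odd functionals are exactly the evaluations at points. Define $\pi_*\xi$ by $(\pi_*\xi)(\psi)=\xi(\psi\circ\pi)$. It is odd exactly when $\xi$ is, and it then evaluates at the image under $\pi$ of the point of $\xi$. The function

$$g_X(\psi)=\mathbb E_{Y\mid X}\,\mathbb E_\varphi\,u_Y(\varphi)\,u_Y(\varphi+\psi\circ\pi)$$

has Fourier coefficients $\hat g_X(\zeta)=\mathbb E_{Y\mid X}\sum_{\xi:\,\pi_*\xi=\zeta}\hat u_Y(\xi)^2\ge0$. The probability that $U$ contains the quadruple is

$$\mathbb E_X\mathbb E_\psi\,g_X(\psi)g_X(\psi+1)=\mathbb E_X\sum_\zeta(-1)^{\zeta(1)}\hat g_X(\zeta)^2\ \ge\ \mathbb E_X\,\hat g_X(0)^2-\mathbb E_X\sum_{\zeta\text{ odd}}\hat g_X(\zeta)^2.$$

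By Jensen's inequality the first term on the right is at least $(\mathbb E_Y\hat u_Y(0))^4=w(U)^4$.

For the second term, let the first player answer with the point of an odd $\xi$ with probability $\hat u_Y(\xi)^2$. Let the second answer with the point of an odd $\zeta$ with probability $\hat g_X(\zeta)$. By Parseval's identity each player's probabilities sum to at most $1$, and the remainder is used arbitrarily. They win with probability at least the second term, which is therefore at most $\eta_R$. $\square$

Lemma 2 separates three entries of one colour from four. We first widen this gap to three against an arbitrary constant $b$, using a perfect hash family. We then take a lexicographic power, as Sandeep [16] does for graphs.

**Lemma 3** *Let $b\ge5$, $f=\binom b4$, $\ell\ge1$, $B=b^\ell$, $m=2^{f\ell}$ and $0<\mu\le1$. From a system of $Q$ quadruples on a uniformly weighted set $V$ one can construct a system of at most $Q^{fB}$ tuples of length $B$ on the uniformly weighted set $V^{f\ell}$, with these properties.*

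(a) *Suppose $V$ has a partial 2-colouring with classes of weight at most $\frac12$, uncoloured weight at most $1/(f\ell m)$, and no quadruple with four entries of one colour. Then the new system has a $3^\ell$-good colouring with $m$ colours.*

(b) *Suppose every $U\subseteq V$ contains a random quadruple with probability at least $w(U)^4-\eta$, where $\eta\le(\mu/(4\ell))^{4^f}$. Then every subset of $V^{f\ell}$ of weight at least $\mu$ contains a tuple.*

**Proof** Number the four-element subsets of $\{1,\dots,b\}$ by $\tau=1,\dots,f$. Fix maps $h_\tau:\{1,\dots,b\}\to\{1,2,3,4\}$ such that $h_\tau$ is a bijection on subset $\tau$. Any $f$ quadruples $(v_{\tau,1},\dots,v_{\tau,4})$ define a *basic tuple* of $b$ elements of $V^f$, whose $i$th entry is $(v_{\tau,h_\tau(i)})_{\tau=1}^f$.

The only tuple of level $0$ has one entry, the empty word. A tuple of level $l$ is obtained from a basic tuple $(a_1,\dots,a_b)$ and any $b$ tuples $T_1,\dots,T_b$ of level $l-1$: prefix $a_i$ to every entry of $T_i$, and concatenate. The new system lists the tuples of level $\ell$, with equal probabilities. Each is determined by at most $B$ basic tuples, which gives the bound on their number.

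(a) Colour a word by the vector of colours of its coordinates, provided all of them are coloured. Each class, and the uncoloured set, has weight at most $1/m$. If four entries of a basic tuple had one colour, and their positions formed subset $\tau$, then quadruple $\tau$ would have four entries of one colour. So a colour occurs at most three times in a basic tuple, and by induction at most $3^\ell$ times in a tuple of level $\ell$.

(b) Put $\theta_0=\mu/(2\ell)$. We first show that every $U\subseteq V^f$ of weight at least $\theta_0$ contains a basic tuple. Independently draw quadruples in the first $\tau$ coordinates and uniform elements in the others. Let $P_\tau$ be the probability that $U$ contains their whole Cartesian product, so that $P_0\ge\theta_0$.

Given all choices outside coordinate $\tau$, let $U'\subseteq V$ be the set of values of that coordinate for which the product lies in $U$. Then $\mathbb E\,w(U')=P_{\tau-1}$, and

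$$P_\tau\ \ge\ \mathbb E\,w(U')^4-\eta\ \ge\ P_{\tau-1}^4-\eta.$$

Define $\theta_\tau=\theta_{\tau-1}^4/2$. For $\tau\le f$ we have $\theta_\tau\ge(\theta_0/2)^{4^\tau}\ge\eta$, so induction gives $P_\tau\ge\theta_\tau$. Hence $P_f>0$, and $U$ contains a product of $f$ quadruples. This product contains their basic tuple.

Next, every subset of $V^{fl}$ of weight more than $l\theta_0$ contains a tuple of level $l$. This is clear for $l=0$. For $l\ge1$, consider the prefixes $a\in V^f$ whose sets of continuations have weight more than $(l-1)\theta_0$. These prefixes have weight at least $\theta_0$, so they contain a basic tuple. Apply the induction hypothesis to the continuations of each of its entries. Since $\mu>\ell\theta_0$, the lemma follows. $\square$

**Proof of Theorem 2** Fix $\gamma>0$ with $2\alpha+3\beta+6\gamma\le1$, and fix $b\ge5$ with $b^\gamma\ge3$. Implied constants may depend on these choices, and $N$ is taken large. Put $A=\lceil(\log N)^{(\kappa+1)/\gamma}\rceil$. Let $\ell$ be least with $b^\ell\ge A^{\alpha+2\beta+3\gamma}$, and define $f$, $B$ and $m$ as in Lemma 3. Then

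$$B=\Theta(A^{\alpha+2\beta+3\gamma}),\qquad 3^\ell\le3A^\gamma,\qquad B\le m=A^{O(1)}.$$

Set

$$\nu=\lceil A^\alpha\rceil,\qquad\lambda=6A^{\beta+\gamma},\qquad D=\lceil2\nu\lambda\rceil,\qquad\mu=(4\nu m)^{-D}.$$

We have $D\lambda=O(A^{\alpha+2\beta+2\gamma})$, so $D\lambda<B$. Choose $R=O((\log N)^\kappa A^{\alpha+\beta+\gamma}\log A)$ such that $\eta_R\le(\mu/(4\ell))^{4^f}$. Apply Lemmas 2 and 3 and form the SCP instance. Its number of scenarios satisfies

$$\ln K=O(BR\log N)=O(A^{2\alpha+3\beta+5\gamma}\log A),$$

so $\ln K\le A$. The construction takes time $2^{O(A)}$, which is quasi-polynomial in $N$.

In the yes case the hypothesis of Lemma 3(a) holds, because $Rf\ell m$ is polylogarithmic in $N$. By Lemma 1(a), $\lambda^{\rm OPT}(0)\le3^\ell+3\le6A^\gamma$. An algorithm as in the theorem then meets every scenario with at most $\nu$ copies and multiplier at most $\lambda$. In the no case, Lemmas 1(b) and 3(b) show that every such design blocks a scenario. The algorithm would thus distinguish the two cases in quasi-polynomial time. $\square$

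## 4 The LP bound and a heuristic

### 4.1 The LP bound

For fixed $\lambda$, let LP$(\lambda)$ be the following system on the $m$ original resources. The variable $u_k$ is the extent to which scenario $k$ is given up.

$$
\begin{aligned}
&\sum_j(r_jz_{ij}+x_{ijk})\le\lambda s_i&&\text{for all }i,k,\\
&\sum_i x_{ijk}=(1-u_k)\delta_{jk}&&\text{for all }j,k,\\
&0\le x_{ijk}\le\min\{\delta_{jk},\lambda s_i\}\,z_{ij}&&\text{for all }i,j,k,\\
&z_{ij}=0&&\text{if }r_j>\lambda s_i,\\
&\sum_kp_ku_k\le\varepsilon,\qquad z_{ij},u_k\in[0,1].
\end{aligned}\tag{3}
$$

An optimal design gives a solution for every $\lambda\ge\lambda^{\rm OPT}(\varepsilon)$: in the blocked scenarios put $u_k=1$ and $x_{ijk}=0$. Let $\lambda^{\rm LP}$ be the infimum of the feasible values of $\lambda$.

**Proposition 1** *For $\varepsilon=0$, the supremum of $\lambda^{\rm OPT}/\lambda^{\rm LP}$ over instances with at most $K$ scenarios is $\Theta((\ln K/\ln\ln K)^{1/3})$.*

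**Proof** The upper bound follows from the proof of Theorem 3 below, which rounds any solution of (3).

For the lower bound, take a positive integer $\lambda$, and put $D=2\lambda$ and $m=B=2\lambda^2+1$. Let $V$ have $B(4m)^D$ elements of equal weight, and list all tuples of $B$ distinct elements. Then $z_{ij}=1/m$, $x_{ijk}=\delta_{jk}/m$, $u_k=0$ solves LP$(2)$. For any $(1,\lambda)$-design, the set $U$ of Lemma 1(b) has at least $B$ elements and so contains a tuple. Hence $\lambda^{\rm OPT}>\lambda$. The logarithm of the number of scenarios is at most $B\ln|V|=O(\lambda^3\ln(2\lambda))$. $\square$

### 4.2 Random placement

The algorithm will divide resources into equal *cells* and services into *pieces*. The next lemma places pieces in cells. Its disjoint layers are taken from Yeo [18]. We add random injections, so that the installation requirements are balanced in every outcome.

**Lemma 4** *Let $a\ge3$, $\nu\ge1$ and $M\ge1$ be integers, and put $d=\nu a$. Consider pieces with sizes in $[0,1]$ and total size at most $M$. There is an efficient random procedure that puts copies of the pieces in $\nu M$ cells, such that:*

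(a) *every cell holds pieces of total size at most $2a+1$;*

(b) *for any fixed demands in $[0,1]$ for the pieces, with total at most $M$, with probability at least $1-4d^{\,2-ad^2}/M$ each demand can be divided over the cells holding its piece so that no cell receives more than $2a$.*

**Proof** If $M<a$, put every piece in every cell and divide demand evenly. Otherwise form $d$ disjoint layers of $W=\lfloor M/a\rfloor\ge M/(2a)$ cells each. Sort the pieces by non-increasing size and cut the list into batches of $W$, the last possibly shorter. For each batch and each layer, independently, map the batch into the layer by a uniformly random injection.

A cell receives at most one piece from each batch. A piece outside the first batch is no larger than the average of the preceding batch. So a cell holds at most $1+M/W\le2a+1$, which proves (a).

For (b), say that a set $T$ of cells *traps* a piece if it contains all $d$ cells of that piece. By the max-flow min-cut theorem, the division exists unless some $T$ traps demand more than $2at$, where $t=|T|$. Such a set meets every layer, so $t\ge d$. Also $2at<M$, so

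$$\theta:=\frac{2t}{\nu M}<\frac1d.$$

Fix $T$, with $t_l$ cells in layer $l$. It traps a given piece with probability

$$\prod_l\frac{t_l}W\le\Big(\frac{t}{dW}\Big)^d\le\theta^d.$$

A random injection into layer $l$ sends $i$ given pieces into $T$ with probability at most $(t_l/W)^i$. Therefore any set $J$ of pieces is trapped with probability at most $\theta^{d|J|}$.

We apply the exponential moment method as in [14]. Let $\delta_j$ be the demand of piece $j$, let $I_j$ indicate that it is trapped, and put $Z=\sum_j\delta_jI_j$. For $\omega>0$, expanding the product gives

$$\mathbb E(1+\omega)^Z\le\mathbb E\prod_j(1+\omega\delta_jI_j)\le\prod_j(1+\omega\delta_j\theta^d)\le\exp(\omega M\theta^d).$$

With $\omega=2at/(M\theta^d)=d\,\theta^{1-d}$, Markov's inequality yields

$$\Pr[Z\ge2at]\le(e/\omega)^{2at}\le\theta^{2a(d-1)t}.$$

There are at most $(e\nu M/t)^t=(2e/\theta)^t\le\theta^{-3t}$ sets of size $t$. Moreover $2a(d-1)-3\ge ad$, since $a,d\ge3$. The probability that some set of size $t$ traps too much demand is thus at most

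$$\theta^{adt}\le\theta\,d^{\,1-adt}=\frac{2at}{M}\,d^{-adt}.$$

These bounds at least halve when $t$ increases by one. Their sum over $t\ge d$ is at most $4ad\cdot d^{-ad^2}/M\le4d^{\,2-ad^2}/M$. $\square$

### 4.3 The group and place heuristic

To reduce unequal resources to equal cells we group them by cumulative capacity, in the manner of the machine smoothing in [10]. Scenarios are discarded by a threshold on $u_k$, a standard device for chance constraints (see e.g. [17]).

Take a solution of LP$(\lambda)$. Write $s_i$ for $\lambda s_i$, and sort the resources and choose units so that $1=s_1\ge\dots\ge s_m$. A resource with $s_i\ge1/m$ belongs to *group* $g$ if

$$2^g\le s_1+\dots+s_i<2^{g+1}.$$

The remaining resources have total capacity less than $1$ and join group $0$. As all $s_i\le1$, the nonempty groups are numbered consecutively from $0$. Let $i_g$ be the first member of group $g$, and put $\sigma_g=s_{i_g}$. Every member of group $g$ has capacity at most $\sigma_g$, and

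$$\text{groups }0,\dots,g\text{ have total capacity at most }3\cdot2^g.\tag{4}$$

The *hosts* of group $g\ge1$ are the resources $i_{g-1},\dots,i_g$. The host of group $0$ is resource $1$. Each host of group $g$ has capacity at least $\sigma_g$, and together they have capacity at least $2^{g-1}$. No resource hosts more than two groups.

On each of the $\nu$ copies of a host $i$, open $\lceil42s_i/\sigma_g\rceil\le43s_i/\sigma_g$ cells for group $g$. This gives $\nu M_g$ cells, where

$$M_g\ \ge\ 21\cdot2^g/\sigma_g\ \ge\ 21\cdot2^g.\tag{5}$$

Let $y_{jg}$ and $\bar x_{jgk}$ be the sums of $z_{ij}$ and $x_{ijk}$ over the members $i$ of group $g$. By (3),

$$\bar x_{jgk}\le\min\{\delta_{jk},\sigma_g\}\,y_{jg}.\tag{6}$$

Call $(j,g)$ *active* if $y_{jg}>0$ and $y_{j0}+\dots+y_{jg}\ge\frac16$. For an active pair, create $\lceil y_{jg}\rceil$ pieces of service $j$ in group $g$. Each has size $r_j/\sigma_g$ and, in scenario $k$, demand $\bar x_{jgk}/(\sigma_g\lceil y_{jg}\rceil)$.

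Figure 1 gives the algorithm, GP. In it $\Lambda=\min\{K,1/\varepsilon\}$, with $\Lambda=K$ if $\varepsilon=0$.

---

1. **Set** $\lambda$ to the smallest positive demand divided by the total original capacity.
2. **While** LP$(\lambda)$ is infeasible, double $\lambda$.
3. From a solution of LP$(\lambda)$, form the groups, cells and pieces. **Set** $a=3\Phi(\nu,\Lambda)$.
4. **For each** group, place its pieces in its cells by Lemma 4.
5. Install on each resource the services that have a piece in one of its cells.
6. **If** this installation with multiplier $1290a\lambda$ has blocking probability at most $2\varepsilon$, **return** it. **Otherwise** discard it and go to step 4.

---

Figure 1: Approximation algorithm GP.

**Theorem 3** *For every $\nu\ge1$ and $0\le\varepsilon<\frac12$, GP is a $(\nu,\rho)$-approximation for SCP with*

$$\rho=7740\,\Phi\big(\nu,\min\{K,1/\varepsilon\}\big).$$

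*Its expected running time is polynomial in $\nu$ and the size of the input.*

**Proof** By Assumption 1 the initial $\lambda$ is at most $\lambda^{\rm OPT}(\varepsilon)$. Step 2 therefore ends with $\lambda\le2\lambda^{\rm OPT}(\varepsilon)$, which gives the stated ratio. The number of doublings is polynomial, as is seen by installing everything on one resource. Since $\sigma_g\ge1/m$ and $y_{jg}\le m$, there are polynomially many cells and pieces. Step 6 solves (2) once for each scenario. It remains to show that this step succeeds with probability at least $\frac12$.

We first check the hypotheses of Lemma 4 for group $g$. If $y_{jg}>0$ then $r_j\le\sigma_g$, so sizes are at most $1$. Demands are at most $1$ by (6). An active pair satisfies

$$\lceil y_{jg}\rceil\le y_{jg}+1\le7(y_{j0}+\dots+y_{jg}).$$

By (4), (5) and the capacity constraints, the total size is thus at most $21\cdot2^g/\sigma_g\le M_g$. The total demand in any scenario is at most $3\cdot2^g/\sigma_g\le M_g$.

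Call scenario $k$ *kept* if $u_k\le\frac23$. The other scenarios have total probability at most $3\varepsilon/2$. In a kept scenario, $\sum_g\bar x_{jgk}\ge\delta_{jk}/3$. The values $y_{jg}$ of the inactive pairs of service $j$ sum to less than $\frac16$. By (6), the active pairs therefore carry at least $\delta_{jk}/6$.

Suppose the division of Lemma 4(b) exists for scenario $k$ in every group. Multiply the amounts in group $g$ by $6\sigma_g$. Every service $j$ then receives at least $\delta_{jk}$, and we scale its amounts down to equality. A cell of group $g$ uses capacity at most $(2a+1+12a)\sigma_g\le15a\sigma_g$. A copy of resource $i$ thus uses at most $2\cdot43\cdot15\,a\,s_i=1290\,a\,s_i$, and the scenario is met.

With $\Phi=\Phi(\nu,\Lambda)$ and $d=3\nu\Phi$ we have $ad^2-2\ge\nu^2\Phi^3+1$, and hence $d^{\,ad^2-2}\ge3\Lambda$. By (5), a given kept scenario is blocked with probability at most

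$$\sum_g\frac{4d^{\,2-ad^2}}{M_g}\ \le\ \frac8{21}\cdot\frac1{3\Lambda}\ <\ \frac1{4\Lambda}.$$

If $\Lambda=K$, all kept scenarios are met with probability at least $\frac34$. If $\Lambda=1/\varepsilon$, the blocked kept scenarios have expected total probability at most $\varepsilon/4$. By Markov's inequality this total is at most $\varepsilon/2$ with probability at least $\frac12$. In both cases step 6 succeeds with probability at least $\frac12$. $\square$

For $\varepsilon>0$ the ratio is bounded independently of $K$, so the scenarios need not be listed.

**Corollary 2** *Let $0<\varepsilon<\frac18$, and let demand follow any distribution from which rational samples can be drawn. From $\lceil(\nu mn+9)/\varepsilon\rceil$ independent samples one can compute a $(\nu,\lambda)$-design which, with probability at least $0.9$, has $\lambda\le7740\,\Phi(\nu,1/\varepsilon)\lambda^{\rm OPT}(\varepsilon)$ and blocking probability at most $8\varepsilon$. The expected time is polynomial in $\nu$ and the size of the data and samples.*

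**Proof** Run GP with parameter $2\varepsilon$ on the $K$ samples, taken as equally likely scenarios. The output blocks at most $4\varepsilon K$ samples. By the Chernoff bound, an optimal design for the true distribution blocks more than $2\varepsilon K$ samples with probability at most $e^{-\varepsilon K/3}\le e^{-3}$. Outside this event the bound on $\lambda$ holds.

For a fixed installation, the set of blocked demand vectors decreases with the multiplier. Intersect those sets whose probability exceeds $8\varepsilon$, if there are any. The intersection has probability at least $8\varepsilon$, so it contains at most $4\varepsilon K$ samples with probability at most $e^{-\varepsilon K}$. Summing over the $2^{\nu mn}$ installations gives at most $e^{-9}$. $\square$

## 5 A constant bound with more resources

By Theorem 3, the capacity ratio is constant once $\nu^2\ln(2\nu)\ge\ln\Lambda$. For identical resources and $\varepsilon=0$, the resources need not be enlarged at all. Let $m^{\rm OPT}$ be the least number of resources of capacity $1$ with which every scenario can be met, and assume that it is finite and positive.

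**Theorem 4** *An installation that meets every scenario on $O((\ln K/\ln\ln K)^{1/2})\,m^{\rm OPT}$ resources of capacity $1$ can be found in expected time polynomial in $m^{\rm OPT}$ and the input size. For $\alpha<\frac12$, no algorithm with running time polynomial in these quantities has ratio $(\ln K)^\alpha$, unless NP has quasi-polynomial time algorithms.*

**Proof** Put $\Delta_j=\max_k\delta_{jk}$ and discard the services with $\Delta_j=0$. The others have $r_j<1$.

A service with $r_j>\frac1{13}$ receives $\lceil\Delta_j/(1-r_j)\rceil$ resources of its own. Every solution has at least that many copies of it, and a resource holds at most twelve such services. This step therefore uses at most $12m^{\rm OPT}$ resources.

Divide each other service into $\lceil13\Delta_j\rceil$ pieces, of size $13r_j$ and with demand $13\delta_{jk}/\lceil13\Delta_j\rceil$ in scenario $k$. Every solution has at least $\lceil\Delta_j\rceil$ copies of service $j$. Hence the total size is at most $169m^{\rm OPT}$, and the total demand in each scenario is at most $13m^{\rm OPT}$.

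Apply Lemma 4 with $a=3$, the least admissible $M$, and the least $\nu$ with $(3\nu)^{27\nu^2-2}\ge8K$. Then $M\le169m^{\rm OPT}$ and $\nu=O((\ln K/\ln\ln K)^{1/2})$. Use one resource for each cell. With probability at least $\frac12$, every scenario is served with load at most $(7+6)/13=1$ on each resource. We repeat until this happens.

For the lower bound, use the instance in the proof of Theorem 2 with $\beta=0$, and divide all requirements and demands by $\lambda$. In the yes case $m$ resources suffice. In the no case $\nu m\ge(\ln K)^\alpha m$ resources do not. $\square$

## 6 Conclusions

We have determined how well the capacity needed for stochastic service provision can be approximated. For small fixed $\varepsilon$, with a factor $2$ of slack in the blocking probability, the best ratio has order $(\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon)^{1/3}$ unless NP has randomized polynomial time algorithms. The cube reflects the shared resource. Multiplying capacity by $\rho$ pays for $\rho$ copies of each service, and it lets each of the $\rho$ resources holding a service carry $\rho$ times the load. An overload then needs about $\rho^2$ services to coincide in all $\rho$ of their locations.

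We have not tried to optimize the constants, which are too large for practical use. For $\varepsilon=0$ the bounds agree in the exponent of $\ln K$ only, and the lower bound needs an assumption stronger than P $\ne$ NP. The lower bounds also apply when installation requirements depend on the resource. Whether the same ratio can be attained in that model remains open.
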